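\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Short Proofs of the Invariance Certificates for\\
Learned Input-Constrained Funnel Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trakas, Mirzaeedodangeh, and Lindemann gave two certificates under which a
learned, saturated controller keeps a fully actuated system with bounded
model error inside a spline funnel over a finite horizon. We give shorter,
self-contained proofs of both. Their main result, the semi-global
actuator-authority certificate, is reduced to a pointwise inequality on one
sphere in the transformed coordinates. This removes the joint
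Lyapunov--saturation argument along trajectories and leaves every constant
unchanged. Like the original proof, ours needs the spline knots to lie on
the sampling grid, and we show that this hypothesis cannot be dropped. For
the data-driven certificate, we show that its Lipschitz hypothesis already
implies the conclusion, without any condition on the data.
\end{abstract}

\section{Introduction}
Prescribed performance control (PPC)~\cite{ppc} and funnel
control~\cite{blr} keep an error signal inside a shrinking region by
raising the gain near its boundary. With bounded actuators this is
possible only if the plant, the funnel, and the initial state are
compatible with the input limits. Explicit feasibility inequalities of this
kind were obtained in~\cite{hir1,hir2}, and~\cite{berger} gives a
saturation level above which an adaptive funnel controller never saturates.

Trakas, Mirzaeedodangeh, and Lindemann~\cite{tml} learn both the funnel and
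the gain from state trajectories. Their main guarantee
\cite[Thm.~2]{tml} states that sufficient actuator authority keeps the
state in the learned funnel. Its proof, the only one we know, must break a
circle: the Lyapunov estimate requires an unsaturated input, and the input
estimate requires the Lyapunov bound. It therefore introduces a maximal
unsaturated time interval, derives an ultimate bound there, converts that
bound into an input bound, and concludes that the interval cannot end. A
second guarantee \cite[Thm.~3]{tml} transfers Lyapunov decrease from the
demonstrations to a boundary layer, and then rules out blow-up by
contradiction.

In this note we show that the circle can be avoided. The input is
unsaturated \emph{inside} a certain ball, and the unsaturated feedback is
dissipative \emph{outside} it. Both facts hold on the bounding sphere, and
the dissipation is strict there. Nothing else needs to be checked.

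The tools are classical. Testing invariance on a boundary goes back to
Nagumo~\cite{nagumo}; see~\cite{prajna} for barrier certificates
and~\cite{jaffar} for a recent use with funnels. The last-crossing argument
is standard in funnel control~\cite{blr}. That a reciprocal barrier need
only stay finite in finite time is noted in \cite[Rem.~3]{ames}. The
Lyapunov function, the constants, and the norm estimates below are those
of~\cite{tml}. The contributions are:
\begin{itemize}
\item A one-sphere proof of the actuator-authority certificate, under the
model and knot hypotheses used in~\cite{tml}, with an example showing that
the knot hypothesis cannot be omitted.
\item A proof of the data-driven certificate that uses no data. It requires
only an upper bound on the Lyapunov derivative near the funnel boundary,
which the Lipschitz hypothesis of~\cite{tml} supplies.
\end{itemize}
No result of~\cite{tml} is used in the proofs.

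\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
and $\odot$, $\oslash$ for entrywise multiplication and division. Scalar
functions and $\succeq$ act entrywise on vectors. The map $\sat_{\bar u}$
clips the $i$-th entry to $[-\bar u_i,\bar u_i]$.

\section{Problem Formulation and Preliminaries}
\subsection{System model}
The plant is
\begin{equation}
\dot x=f(x)+G(x)u,\qquad x,u\in\mathbb R^n,
\label{eq:plant}
\end{equation}
with $f$ and $G$ locally Lipschitz and actuator limits $\bar u_i>0$. Given
positive $C^1$ functions $\rho_1,\dots,\rho_n$ on $[0,T]$, the objective is
a solution on all of $[0,T]$ with
\begin{equation}
|x_i(t)|<\rho_i(t),\qquad |u_i(t)|\le\bar u_i
\label{eq:goal}
\end{equation}
for every $i$ and $t$.

\subsection{Preliminaries on Prescribed Performance Control}
Let $\xi:=x\oslash\rho(t)$ and $\varepsilon:=\atanh\xi$. At each time, this
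maps the open funnel onto $\mathbb R^n$, with inverse
$x=\rho(t)\odot\tanh\varepsilon$. We regard all signals as functions of
$(t,\varepsilon)$. Since $1/(1-\xi_i^2)=\cosh^2\varepsilon_i$, the PPC
signals of~\cite{tml} are
\[
R:=\diag\Bigl(\frac{\cosh^2\varepsilon_i}{\rho_i}\Bigr),\quad
s:=R\varepsilon,\quad q:=\dot\rho\odot\xi .
\]
With $F:=f(x)+G(x)u-q$ and $V:=\frac12\|\varepsilon\|^2$, the chain rule
gives
\begin{equation}
\dot\varepsilon=RF,\qquad \dot V=s^\top F.
\label{eq:dyn}
\end{equation}

\subsection{Working assumption}
\begin{assumption}\label{ass:model}
A compact set $\mathcal X_c$ contains the funnel at all times. There are
locally Lipschitz models $\hat f,\hat G$ and constants
$\bar\delta_f,\bar\delta_G,\underline g>0$ such that, on $\mathcal X_c$,
$\hat G$ is invertible and
\[
\|f-\hat f\|\le\bar\delta_f,\quad
\|G-\hat G\|\le\bar\delta_G,\quad
\|\hat G^{-1}\|\le\underline g^{-1}.
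\]
\end{assumption}
We set $\bar F_{\hat f}:=\max_{\mathcal X_c}\|\hat f\|$ and
$d:=\bar\delta_f+\bar\delta_G\|\bar u\|>0$.

\section{Funnel and Controller Parameterization}
\subsection{Funnel Parameterization and Constraints}
Fix a grid $0=t_1<\dots<t_{N_t}=T$ with largest step $h$, and positive
parameters $v,\lambda_i,c_i,\underline\rho_i$. Each
$\rho_i=\theta_i^\top\Psi$ is a $C^2$ cubic spline. The B-splines in $\Psi$
are nonnegative and sum to one. For all $i$ and $k$, the design requires
\begin{equation}
\begin{gathered}
\theta_i\succeq\underline\rho_i\mathbf 1,\qquad
|\ddot\rho_i(t_k)|\le c_i,\\
|\dot\rho_i(t_k)|\le v\lambda_i-c_ih .
\end{gathered}
\label{eq:spline}
\end{equation}
The first constraint gives $\rho_i\ge\underline\rho_i>0$ on $[0,T]$.

\begin{assumption}\label{ass:knots}
The knots lie on the grid, i.e., each $\rho_i$ is a polynomial on each
$[t_k,t_{k+1}]$.
\end{assumption}
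This is the hypothesis of \cite[Thm.~1]{tml}. The statement of
\cite[Thm.~2]{tml} does not repeat it, but its proof invokes that theorem,
and the statement is false without it (Remark~\ref{rem:knots}).

\subsection{Controller Parameterization and Constraints}
The feedback is
\begin{equation}
u=\sat_{\bar u}(u_d),\qquad
u_d:=\hat G(x)^{-1}\bigl(q-\hat f(x)-Ks\bigr).
\label{eq:ctrl}
\end{equation}
Here $K=\diag\bigl(k_{\min}+w_i^\top\phi_i(\xi_i)\bigr)$, with $k_{\min}>0$
and $\phi_i$ a vector of Gaussian radial basis functions.

Call $(\theta,w)$ \emph{admissible} if \eqref{eq:spline} holds and
$w\succeq0$. Every feasible point of the synthesis problem
\cite[(20)]{tml} is admissible. That problem has two further constraints:
quantile bounds on $\rho_i(t_k)$, and Lyapunov decrease at certain
demonstrated samples strictly inside the funnel. Our proofs use neither.

\subsection{Closed-Loop Solutions}
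Under Assumption~\ref{ass:model} and \eqref{eq:ctrl}, the field $RF$ is
continuous on $[0,T]\times\mathbb R^n$ and locally Lipschitz in
$\varepsilon$, uniformly in $t$. Such an equation has a unique maximal
solution from each initial value, and this solution is defined on all of
$[0,T]$ whenever it is bounded \cite[App.~C]{sontag}. Moreover,
$|\tanh\varepsilon_i|<1$ and the input is clipped. Hence \emph{to prove
\eqref{eq:goal}, it suffices to bound the maximal solution $\varepsilon$.}

\section{Theoretical Guarantees}
\subsection{Baseline Safety Certificate}
Fix an admissible pair and an initial state in the funnel. Let
$\underline k^\star>0$ and $\bar k^\star$ be the infimum and supremum of
the diagonal entries of $K$ over $\xi\in(-1,1)^n$. Let
$\underline\rho^\star$ and $\bar\rho^\star$ be the minimum and maximum of
$\rho_i(t)$ over $i$ and $t$. Define
\[
E:=\max\Bigl\{\|\varepsilon(0)\|,\frac{\bar\rho^\star d}{\underline k^\star}\Bigr\},
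\qquad
s^\star_{\max}:=\frac{E\cosh^2E}{\underline\rho^\star}.
\]
These are the constants of \cite[Thm.~2]{tml}, where $E$ is written
$\bar E^\star$. Put $\lambda:=[\lambda_1,\dots,\lambda_n]^\top$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:knots} hold, let $(\theta,w)$
be admissible, and let $|x_i(0)|<\rho_i(0)$ for all $i$. If
\begin{equation}
\min_i\bar u_i\ge\underline g^{-1}
\bigl(v\|\lambda\|+\bar F_{\hat f}+\bar k^\star s^\star_{\max}\bigr),
\label{eq:auth}
\end{equation}
then the solution of \eqref{eq:plant}, \eqref{eq:ctrl} exists on $[0,T]$
and satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Each $\ddot\rho_i$ is affine between grid points, so \eqref{eq:spline}
gives $|\ddot\rho_i|\le c_i$, and then $|\dot\rho_i|\le v\lambda_i$, on
$[0,T]$. Thus $\|q\|\le v\|\lambda\|$.

Take any point $(t,\varepsilon)$ with $\|\varepsilon\|=E$, and note that
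$E>0$. We have $s_i=\varepsilon_i\cosh^2(\varepsilon_i)/\rho_i$, and
$1<\cosh^2\varepsilon_i\le\cosh^2E$ whenever $\varepsilon_i\ne0$. Therefore
\begin{equation}
d/\underline k^\star\le E/\bar\rho^\star<\|s\|\le s^\star_{\max}.
\label{eq:sandwich}
\end{equation}
The upper bound, \eqref{eq:ctrl}, and \eqref{eq:auth} give
$\|u_d\|\le\min_i\bar u_i$. So $u=u_d$ at this point, and
$F=-Ks+(f-\hat f)+(G-\hat G)u$. The lower bound now gives
\[
\dot V=s^\top F\le\|s\|\bigl(d-\underline k^\star\|s\|\bigr)<0 .
\]
The solution starts with $\|\varepsilon(0)\|\le E$. If
$\|\varepsilon(\tau)\|>E$ for some $\tau$, then at the last earlier time
with $\|\varepsilon\|=E$ we would have $\dot V\ge0$, which is impossible.
Hence $\|\varepsilon\|\le E$ throughout, and \eqref{eq:goal} follows.
\end{proof}

\begin{rem}
The strict inequality in \eqref{eq:sandwich} is what makes one sphere
enough. The proof in~\cite{tml} uses $\|s\|\ge\|\varepsilon\|/\bar\rho^\star$
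to get $\dot V\le0$ for large $\|\varepsilon\|$. Its ultimate bound then
relies on this inequality outside the ball $\|\varepsilon\|\le E$, where
\eqref{eq:auth} does not exclude saturation. This is why saturation has to
be tracked in time there. Above, it is examined at a single point. The
further conclusions of the original proof are retained: $\|\varepsilon\|\le E$,
and $u=u_d$ along the solution, since the upper bound in
\eqref{eq:sandwich} holds on the whole ball.
\end{rem}

\begin{rem}\label{rem:knots}
Assumption~\ref{ass:knots} cannot be dropped, even for feasible points of
\cite[(20)]{tml}. Take $\dot x=u$ with $\hat f=0$, $\hat G=\underline g=1$,
$\bar\delta_f=\bar\delta_G=0.1$, $\bar u=6$, and $\mathcal X_c=[-1,1]$. Use
the grid $\{0,1\}$, the single demonstration $x\equiv1$, and
$v=\lambda_1=c_1=k_{\min}=1$, $\underline\rho_1=1/4$, $w=0$. Let
$\rho=1-\frac34B$, where $B$ is the cubic B-spline with knots
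$0,0.02,\dots,0.08$, whose maximum is $B(0.04)=2/3$.

At both grid points $\rho=1$ and $\dot\rho=\ddot\rho=0$, so
\eqref{eq:spline} and the quantile bounds hold. No sample is strictly
inside the funnel, so the pair is feasible. For $x(0)=3/4$ we get
$E=\frac12\ln7$ and $s^\star_{\max}=\frac{16}{7}\ln7<5$, so \eqref{eq:auth}
holds. Yet every input with $|u|\le6$ gives
$x(0.04)\ge0.51>0.5=\rho(0.04)$.
\end{rem}

\subsection{Data-Driven Local Certification}
For $\delta>0$, let $\mathcal X_\delta$ be the set of points $(t,x)$ of the
open funnel with $\|s\|\ge\delta$. The result \cite[Thm.~3]{tml} derives
\eqref{eq:goal} for a feasible pair from three hypotheses:
\begin{enumerate}
\item $\dot V$ is $L$-Lipschitz on $\mathcal X_\delta$ in the metric
$|t-t'|+\|x-x'\|$;
\item each point of $\mathcal X_\delta$ has a demonstrated sample within $h$
in time and $\varrho_{\mathcal D}$ in space;
\item $L(h+\varrho_{\mathcal D})$ is smaller than the decrease margin $\mu$
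imposed at the samples.
\end{enumerate}
The first hypothesis is enough.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:model} hold and let $(\theta,w)$ be admissible.
Suppose that $\dot V=s^\top F$ is Lipschitz on $\mathcal X_\delta$, or
merely bounded above there. Then every solution of \eqref{eq:plant},
\eqref{eq:ctrl} with $|x_i(0)|<\rho_i(0)$ for all $i$ exists on $[0,T]$ and
satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
A Lipschitz function on a bounded set is bounded, so in either case
$\dot V$ is bounded above on $\mathcal X_\delta$. In the rest of the funnel
$\dot V\le\delta\sup\|F\|$, which is finite because $x\in\mathcal X_c$,
$\|u\|\le\|\bar u\|$, and $\|q\|\le\max_t\|\dot\rho(t)\|$. Thus
$\dot V\le M$ everywhere for some $M\ge0$. Hence $V(t)\le V(0)+MT$, and
$\varepsilon$ is bounded.
\end{proof}

\begin{rem}
The data are superfluous because the Lipschitz hypothesis is very strong.
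Fix $t$ and all coordinates except $x_i$, and let $|x_i|\uparrow\rho_i(t)$.
Then $|s_i|\to\infty$, while $F$ and the other entries of $s$ stay bounded.
Boundedness of $s^\top F$ therefore forces $F_i=\rho_i\dot\xi_i\to0$. So
the Lipschitz hypothesis fails whenever the closed loop pushes inward at a
face of the funnel with nonvanishing relative speed. The one-sided
hypothesis of Theorem~\ref{thm:local} allows this behavior.
\end{rem}

\section{Conclusion}
Both certificates of~\cite{tml} reduce to pointwise estimates on
$s^\top F$. With the spline knots on the sampling grid, the
actuator-authority condition makes this quantity negative on one sphere.
The Lipschitz hypothesis of the data-driven certificate makes it bounded on
the whole funnel. In each case the transformed error stays bounded on the
finite horizon, which gives the performance and input constraints.

\end{document}
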